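# Using Randomization for Monotone Abstraction in Decision-Theoretic Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstraction lets a planner trade computation time for policy quality. Boutilier and Dearden state that, with their method, a finer abstraction never yields a worse policy at any state. We show that this is false, and ask whether any method can have this property while remaining accurate. We consider stationary policies for finite Markov decision processes with $k$ actions, discount factor $\beta$ and rewards in $[0,1]$. For deterministic policies, the answer is yes exactly when $\beta<1/k$. Otherwise monotonicity can force a constant fraction of the largest possible loss, however accurate the abstraction. Randomization removes this obstacle. We construct policies that never deteriorate under refinement, for every $\beta$ and all abstractions that preserve the Markov property exactly or nearly. Their loss is linear in the abstraction error. For two actions and $\beta\ge0.99$, both the loss (relative to the width of the abstract value bounds) and the permitted departure from the Markov property are optimal up to constant factors.

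## 1 Introduction

A planner under time pressure can replace a Markov decision process (MDP) by a smaller one in which states are clustered. Boutilier and Dearden [4] generate such abstractions from a propositional description of the domain, and offer two guarantees. The first is *accuracy*: the loss of the abstract policy is at most proportional to the range of utilities within a cluster. The second is *monotonicity*: if more propositions are taken into account, the value of the policy does not decrease at any state [4, Theorem 5]. Together these would assure an agent that extra deliberation can only help, whichever details it chooses to add.

Accuracy has since been established for many kinds of abstraction [6, 2, 12]. Monotonicity has fared less well. It fails for abstractions of games [14], and we will see that it fails for the method of [4]. Interval and game-based abstractions [6, 10] provide *bounds* that tighten under refinement, but a policy with a better bound may have a lower true value. Conservative and safe policy improvement [8, 11] protect one given baseline, and monotone learning [3] treats one growing sequence of samples. An abstraction, however, refines many incomparable abstractions, and its policy must be as good as all of theirs. We know of no earlier method that achieves this together with accuracy.

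We determine when the two guarantees can be combined by stationary policies. Suppose there are $k$ actions and rewards lie in $[0,1]$, and write $H=1/(1-\beta)$.

If $\beta\ge1/k$, no method that produces deterministic policies can offer both, even with full knowledge of the process and unlimited time. The threshold $1/k$ is exact.

With randomized policies, both are attainable for every $\beta$. Our policy is given a budget for loss, and departs from uniformly random behavior only as far as the budget demands. The method is monotone over all abstractions that violate the Markov property by at most $1/(2kH^2)$. Its loss is $O(kH^2\Delta)$, where $\Delta$ is the width of the value bounds supplied by the abstraction. Every abstraction of [4] is covered, and for these the method solves just three MDPs on the abstract state space. For additive utilities and exactly Markov abstractions, a variant loses $O(kH^2\sigma)$, where $\sigma$ is the total range of the ignored terms. For $k=2$ and $\beta\ge0.99$, neither loss bound nor the tolerance can be improved by more than a constant factor.

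Section 2 describes the model and gives a counterexample to the original claim. Section 3 treats deterministic policies. In Section 4 we present the randomized construction, and in Section 5 the matching lower bounds.

## 2 Markov Decision Processes and Abstractions

An MDP has a finite set $W$ of states, actions $1,\dots,k$ with $k\ge2$, transition probabilities $Pr(w,a,v)$, a reward function $R:W\to[0,1]$ and a discount factor $0<\beta<1$. We write $P_af(w)=\sum_v Pr(w,a,v)f(v)$. A *policy* $\pi$ assigns a distribution $\pi(\cdot|w)$ over actions to each state, so all our policies are stationary. Its value satisfies
$$V_\pi(w)=R(w)+\beta\sum_a\pi(a|w)P_aV_\pi(w).$$

Let $V^*$ be the optimal value function and $Q^*(w,a)=\beta P_aV^*(w)$. The *gap* of an action is $g(w,a)=\max_bQ^*(w,b)-Q^*(w,a)$. Define
$$Y_\pi(w)=V^*(w)-V_\pi(w),\qquad Y_\pi(w,a)=g(w,a)+\beta P_aY_\pi(w).$$
Then $Y_\pi(w)=\sum_a\pi(a|w)Y_\pi(w,a)$. The *loss* of $\pi$ is $\max_wY_\pi(w)$. No policy has loss above $\beta H$.

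We often use a standard fact. If $T$ is an order-preserving contraction and $f\le Tf$, then $f$ lies below the fixed point of $T$, and likewise with the order reversed. In particular,
$$\text{if }\ \sum_a\pi(a|w)Y_{\pi'}(w,a)\ge Y_{\pi'}(w)\ \text{ for all }w,\ \text{ then }\ V_{\pi'}\ge V_\pi. \tag{1}$$

### 2.1 Abstractions and Monotonicity

**Definition** An *abstraction* $\Pi$ is a partition of $W$ into *clusters*, and $[w]$ denotes the cluster of $w$. We say $\Pi'$ *refines* $\Pi$ if each cluster of $\Pi'$ lies within a cluster of $\Pi$. The *span* $\delta$ is the largest difference in reward between two states of one cluster. The *defect* $\lambda$ is the largest total variation distance between the distributions of the next cluster, when the same action is taken at two states of one cluster. The abstraction is *Markov* if $\lambda=0$.

In [4], states are truth assignments, and two states are clustered if they agree on a set of *relevant* atoms. This set contains every atom on which changes to its members depend, so the abstraction is Markov. We call these *propositional abstractions*. Each cluster is given the midpoint of its rewards, and the optimal policy of the resulting MDP loses at most $\beta H\delta$ [4, Theorem 4].

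Utilities are often given as a sum $R=R_1+\dots+R_n$. We call a term *dropped* if it is not constant on every cluster, and let $\sigma$ be the sum of $\max R_i-\min R_i$ over the dropped terms. Clearly $\delta\le\sigma$.

**Definition** Given an MDP and a family of its abstractions, a *scheme* assigns to each abstraction $\Pi$ a policy $\pi_\Pi$ that is constant on clusters. The scheme is *monotone* if $V_{\pi_{\Pi'}}(w)\ge V_{\pi_\Pi}(w)$ for all $w$ whenever $\Pi'$ refines $\Pi$.

The definition places no limit on how the policies are found. Our lower bounds therefore apply to planners that know the entire MDP.

A small example shows that the midpoint scheme is not monotone. A robot has two actions, which make the atom $O$ (the window is open) true and false. The atoms $C$ (it is cold) and $S$ (the room is stuffy) never change. Rewards are as follows.

| Condition | $\overline O$ | $O,\overline C$ | $O,C,S$ | $O,C,\overline S$ |
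|---|---|---|---|---|
| Reward | .5 | 1.0 | .6 | .2 |

If only $O$ is relevant, the open window has midpoint $.6$ and the robot opens it. If $C$ is relevant too, the open window has midpoint $.4$ on cold days and the robot closes it. The span has been halved. Yet in a cold, stuffy room the first policy is optimal and the second loses $.1\,\beta H$.

### 2.2 Bounds on Values

An abstraction yields bounds on optimal values, in the manner of [6, 10]. Let $V^+$ and $Q^+$ solve
$$V^+(w)=\max_{v\in[w]}R(v)+\max_aQ^+(w,a),\qquad Q^+(w,a)=\beta\max_{v\in[w]}P_aV^+(v).$$
Define $V^-$ and $Q^-$ by replacing both maxima over $v$ by minima. The *width* and the *certified gaps* are
$$\Delta=\max_{w,a}\big(Q^+(w,a)-Q^-(w,a)\big),\qquad c(w,a)=\max\{0,\ \max_bQ^-(w,b)-Q^+(w,a)\}.$$

**Proposition 1** *i) $c\le g\le c+2\Delta$. In particular, $c(w,a)=0$ for some action at each state. ii) Refinement does not increase $\Delta$ and does not decrease $c$. iii) $\Delta\le\beta H(\delta+\lambda H)$.*

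**Proof** The equations for $V^\pm$ define order-preserving contractions on functions over $W$. The Bellman operator lies between them, and refinement moves both toward it. Hence $Q^-\le Q^*\le Q^+$, and these bounds tighten under refinement. This gives i) and ii).

For iii), $V^+$ is constant on clusters and takes values in $[0,H]$. Thus $P_aV^+$ varies by at most $\lambda H$ within a cluster. Also $V^+-V^-\le\delta+\Delta$. It follows that $\Delta\le\beta(\lambda H+\delta+\Delta)$. ∎

## 3 Deterministic Abstract Policies

A natural repair is to order the actions, and to abandon one only when it is certainly worse than its replacement. This works if the future is discounted heavily enough. Throughout, primes mark quantities that belong to the finer of two abstractions.

**Theorem 2** *If $\beta<1/k$, there is a deterministic scheme, monotone over all abstractions, whose loss is at most $2k\Delta/(1-\beta k)$.*

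**Proof** Let $m=2\Delta/(1-\beta k)$. At $w$, choose the least action $a$ with $c(w,a)\le(k-a)m$. Its gap is at most $(k-1)m+2\Delta=(1-\beta)km$, so the loss is at most $km$.

By Proposition 1, refinement can only replace $a$ by some $b>a$. If it does, then
$$Y_{\pi'}(w)=Y_{\pi'}(w,b)\le(k-b)m'+2\Delta'+\beta km'=(k-b+1)m'.$$
On the other hand, $Y_{\pi'}(w,a)\ge c'(w,a)>(k-a)m'\ge(k-b+1)m'$. Now apply (1). ∎

At $\beta=1/k$ the situation changes abruptly.

**Theorem 3** *Let $\beta\ge1/k$ and $0<\varepsilon<1$. There is a propositional MDP with $k$ actions with the following property. Every deterministic scheme that is monotone over its propositional abstractions has loss at least*
$$(1-\varepsilon)(1-1/k)\,\beta H$$
*at some abstraction with $\delta\le\sigma\le\varepsilon$.*

The idea is that an accurate scheme must change its plan very many times along some sequence of refinements. Monotonicity makes each change gain a definite amount, and there is not enough value to pay for them all.

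We find the sequence with the Poincaré–Miranda theorem [9]. It states that a continuous map $f:[-1,1]^n\to\mathbb R^n$ has a zero if, for each $i$, $f_i(s)\le0$ when $s_i=-1$ and $f_i(s)\ge0$ when $s_i=1$. Chase, Moran and Yehudayoff [5] use this theorem in a related way to limit the stability of learning algorithms.

**Proof** Let $h=\varepsilon/2$. Take a complete $k$-ary tree of depth $d>2/h$, and write $ua$ for the $a$th child of node $u$. Let $N$ be the set of non-root nodes, and fix an integer $M\ge|N|/h$.

*The process.* One group of atoms encodes the agent's location. This is a node, an absorbing twin of a node in $N$, or an absorbing goal. Unused codes are copies of the goal. At an internal node $u$, action $a$ leads to $ua$ with probability $1/(\beta k)$, and otherwise to the twin of $ua$. Leaves lead to the goal.

Each $v\in N$ also has atoms $x_{v,1},\dots,x_{v,M}$ and $y_v$, which never change. The root and the goal have reward 1. At $v$ and its twin the reward is
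$$R_v=(1-h)\rho_v+hy_v,\qquad\text{where }\rho_v=\frac1M\sum_ix_{v,i}.$$
Any set of atoms containing the location atoms defines a propositional abstraction.

An agent that starts at $u$ and chooses $a$ spends expected discounted time
$$\kappa=1/k+(\beta-1/k)H=(1-1/k)\beta H$$
at $ua$ and its twin. Given $x$ and $y$, a deterministic policy selects a path $v_1,\dots,v_d$ below the root. Its value at the root is
$$H-\kappa\sum_{t=1}^dk^{1-t}(1-R_{v_t}). \tag{2}$$

*The abstractions.* Divide $[0,1]^N$ into cubes of side $1/M$. Encode a grid point $\rho$ by making $x_{v,i}$ true exactly when $i\le M\rho_v$. A *face* $F$ of the grid is a product of sets $F_v$, each a point $\{i/M\}$ or an interval $[(i-1)/M,i/M]$. Let $\Pi_F$ ignore all the $y$ atoms, and ignore $x_{v,i}$ whenever $F_v=[(i-1)/M,i/M]$.

If $F'\subseteq F$, then $\Pi_{F'}$ refines $\Pi_F$. Regard the $y$ part of the reward as one term, of range $h$, and the contribution of each $x_{v,i}$ as another. Then $\Pi_F$ has $\sigma\le h+|N|/M\le\varepsilon$.

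The codes of the vertices of $F$ differ only in ignored atoms. The policy assigned to $\Pi_F$ therefore selects the same path $p(F)$ for all these codes and all $y$. Suppose, for a contradiction, that every such policy has loss below $(1-h)\kappa$.

*A chain that visits every node.* In the barycentric subdivision of the grid, each $\rho\in[0,1]^N$ is a unique convex combination, with positive weights, of the centers of a chain of faces $F_0\subset\dots\subset F_q$. Let $m_v(\rho)$ be the total weight of those $F_i$ whose path contains $v$. These functions are continuous. They equal 1 at the root and satisfy $m_u=\sum_am_{ua}$.

Call $\rho$ *full* if every internal node has a child $v$ with $\rho_v=1$. We claim that
$$\text{if }\rho\text{ is full and }\rho_v=0,\text{ then }m_v(\rho)=0. \tag{3}$$
A coordinate of $\rho$ that equals 0 or 1 has that value throughout each $F_i$. Take the code of a vertex of $F_i$, make all $y$ atoms true, and start at the parent of $v$. An optimal policy earns reward 1 at every later step. A policy that chooses $v$ loses at least $(1-h)\kappa$. So $v\notin p(F_i)$, which proves (3).

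Introduce a parameter $s_{u,a}\in[-1,1]$ for each internal node $u$ and each $a<k$. Put $s_{u,k}=0$, and define
$$\rho_{ua}(s)=\min\{1,\ 1+s_{u,a},\ 1-s_{u,1},\dots,1-s_{u,a-1}\}.$$
The point $\rho(s)$ is full, since the least $a$ with $s_{u,a}\ge0$ has $\rho_{ua}=1$. For $a<k$ let
$$f_{u,a}(s)=m_{ua}(\rho(s))-\sum_{b>a}m_{ub}(\rho(s)).$$
If $s_{u,a}=-1$, then $\rho_{ua}=0$, and (3) gives $f_{u,a}\le0$. If $s_{u,a}=1$, then $\rho_{ub}=0$ for all $b>a$, and (3) gives $f_{u,a}\ge0$. Hence $f$ has a zero.

At this zero, $m_{ua}=2^{-a}m_u$ for $a<k$, and $m_{uk}=2^{1-k}m_u$. Every $m_v$ is therefore positive. We have found a chain $F_0\subset\dots\subset F_q$ whose paths together cover the tree.

*Counting the gains.* Fix the code of a vertex of $F_0$. Let $U_i$ be the value (2) of $p(F_i)$ when all $y$ atoms are false. Now make $y_v$ true exactly for $v\in p(F_i)\setminus p(F_{i-1})$. Monotonicity at the root of this world gives
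$$U_{i-1}\ \ge\ U_i+\kappa h\sum_tk^{1-t},$$
where $t$ ranges over the depths at which the two paths differ. Along the chain, the node at depth $t$ changes at least $k^t-1$ times. Thus
$$U_0-U_q\ \ge\ \kappa h\sum_{t=1}^d(k^t-1)k^{1-t}\ \ge\ \kappa hd\ >\ 2\kappa.$$
But (2) implies $U_0-U_q\le2\kappa$. ∎

## 4 Generating Monotone Policies

The method of Theorem 2 runs into a circularity. It needs a margin large enough to cover future losses, but each margin itself causes loss. Randomization lets us avoid this. By mixing actions we can hold the estimated loss exactly at a prescribed level, and discounting then supplies a margin.

### 4.1 Policies with a Loss Budget

Fix an abstraction, a *budget* $L\ge0$, and *costs* $c(w,a)\ge0$ that are constant on clusters, with $\min_ac(w,a)=0$ at each state. The costs estimate the gaps, and the certified gaps are one possible choice. Let $X$ and $Z$ solve
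$$X(w)=\min\Big\{L,\ \frac1k\sum_aZ(w,a)\Big\},\qquad Z(w,a)=c(w,a)+\beta\min_{v\in[w]}P_aX(v). \tag{4}$$
By contraction the solution is unique. It is constant on clusters, and $0\le X\le L$. We call $z(w,a)=Z(w,a)-L$ the *excess* of action $a$.

**Definition** At state $w$, write $z_a=z(w,a)$ and let
$$\theta=\sup\Big\{t\ge0:\sum_a\min(z_a,t)\le0\Big\}\in[0,\infty].$$
Give action $a$ the weight $\psi_a=1$ if $z_a\le\theta$, and $\psi_a=\theta/z_a$ otherwise. The *budget policy* chooses actions with probabilities proportional to these weights.

For instance, with two actions and excesses $-1$ and $3$, we have $\theta=1$. The probabilities are $3/4$ and $1/4$, and the expected excess is zero. Aiming at an aspiration level is Simon's idea of satisficing [13]. Weights inversely proportional to an estimated gap appear in the bandit algorithm of Abe and Long [1].

Two properties follow from the definition:
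$$\theta\ge\frac{L}{kH},\qquad\sum_a\pi(a|w)Z(w,a)=X(w). \tag{5}$$
For the first, an action of cost zero has $z_a\le\beta L-L=-L/H$. The sum defining $\theta$ is therefore nonpositive at $t=L/(kH)$. For the second, if $\sum_az_a\le0$ then $\theta=\infty$ and the policy is uniform. Otherwise $X(w)=L$, the number $\theta$ is finite, and $\sum_a\psi_az_a=\sum_a\min(z_a,\theta)=0$.

**Proposition 4** *Let $\pi$ and $\pi'$ be budget policies. Suppose that i) $z'\ge z$ everywhere; and ii) for each $w$, the $k$ numbers $Y_{\pi'}(w,a)-Z'(w,a)$ lie in an interval of length $L'/(kH)$. Then $V_{\pi'}\ge V_\pi$.*

**Proof** Fix $w$. By i), $\theta'\le\theta$, and so $\psi'_a\le\psi_a$ for all $a$. If $\psi'_a<\psi_a$, then $\psi_a'<1$, which requires $z'_a>\theta'\ge L'/(kH)$. By (5), $Y_{\pi'}(w)-X'(w)$ is an average of the numbers in ii). Hence, for such an action,
$$Y_{\pi'}(w,a)-Y_{\pi'}(w)\ \ge\ Z'(w,a)-X'(w)-\frac{L'}{kH}\ \ge\ z'_a-\frac{L'}{kH}\ >\ 0.$$
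Now $\sum_a\psi'_a\big(Y_{\pi'}(w,a)-Y_{\pi'}(w)\big)=0$. Replacing $\psi'$ by $\psi$ adds weight only to positive terms, so the condition of (1) holds. ∎

### 4.2 General Utilities

Our main result uses the certified gaps as costs.

**Theorem 5** *Assign to each abstraction the budget policy for its certified gaps, with $L=4kH^2\Delta$. Over all abstractions with $\lambda\le1/(2kH^2)$, this scheme is monotone and has loss at most*
$$6kH^2\Delta\ \le\ 6k\beta H^3(\delta+\lambda H).$$
*In particular, it is monotone over all propositional abstractions, with loss at most $6k\beta H^3\delta$.*

**Proof** We check the conditions of Proposition 4. In terms of $\xi=X-L$, the equations (4) read
$$\xi(w)=\min\Big\{0,\ \frac1k\sum_az(w,a)\Big\},\qquad z(w,a)=c(w,a)-\frac LH+\beta\min_{v\in[w]}P_a\xi(v).$$
They define an order-preserving contraction in $\xi$. Under refinement, $c$ does not decrease, $L$ does not increase, and the minimum is taken over a smaller set. Thus $\xi'\ge\xi$ and $z'\ge z$, which is condition i).

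For condition ii), consider any abstraction with $\lambda\le1/(2kH^2)$ and its policy $\pi$. Let $e(w,a)=Y_\pi(w,a)-Z(w,a)$ and $e(w)=Y_\pi(w)-X(w)$. By (5), $e(w)=\sum_a\pi(a|w)e(w,a)$. Moreover,
$$e(w,a)=\big(g(w,a)-c(w,a)\big)+\beta\Big(P_aX(w)-\min_{v\in[w]}P_aX(v)\Big)+\beta P_ae(w).$$
The first term lies in $[0,2\Delta]$. The second lies in $[0,\lambda L]$, since $X$ is constant on clusters and takes values in $[0,L]$. Summing the discounted series gives
$$0\le e(w,a)\le H(2\Delta+\lambda L)\le\frac{L}{2kH}+\frac{L}{2kH}.$$
This is condition ii). It also shows that $Y_\pi\le L+L/(kH)\le3L/2$. The remaining bound follows from Proposition 1. ∎

For a Markov abstraction, $Q^+$ and $Q^-$ are found by solving the abstract MDP with the largest and the smallest rewards. Equation (4) is then an optimal stopping problem on the same clusters, and $\theta$ is found by sorting. The whole computation is polynomial in the size of the abstract MDP. It needs no information about other abstractions or earlier policies.

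When $\lambda>0$, the equations for $Q^-$ describe a turn-based stochastic game. Given the distinct cluster-level transition distributions, it can be solved in time polynomial in their total size and $H$ [7].

### 4.3 Additive Utilities

Certified gaps may err in the same direction at every step. For additive utilities we can instead use the exact gaps of an approximate reward function, whose errors do not accumulate in this way. Let $r$ be obtained from $R$ by replacing each dropped term by its minimum, and let $V^*_r$ be the optimal value function for $r$. For a Markov abstraction, both are constant on clusters.

**Theorem 6** *Assign to each Markov abstraction the budget policy whose costs are the gaps under $r$, with $L=kH^2\sigma$. This scheme is monotone over Markov abstractions and has loss at most $(k+1)H^2\sigma$.*

**Proof** Put $G=V^*_r-X$ and $B=\max_b\beta P_bV^*_r=V^*_r-r$. Since $\lambda=0$, the equations (4) become
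$$Z(w,a)=B(w)-\beta P_aG(w),\qquad G=\max\Big\{V^*_r-L,\ \ r+\frac\beta k\sum_aP_aG\Big\}. \tag{6}$$
By (5), $G$ is the value of $\pi$ under $r$. As $0\le R-r\le\sigma$, both $V_\pi-G$ and $V^*-V^*_r$ lie in $[0,H\sigma]$. The loss is thus at most $L+H\sigma$.

Since $Y_\pi(w,a)=\max_bQ^*(w,b)-\beta P_aV_\pi(w)$, the difference $Y_\pi(w,a)-Z(w,a)$ depends on $a$ only through $\beta P_a(V_\pi-G)(w)$. It varies by at most $H\sigma=L/(kH)$. This is condition ii) of Proposition 4.

For condition i), consider a refinement and let $D=\sigma-\sigma'$. Then $0\le r'-r\le D$, so $B'\ge B$ and $V^*_{r'}\le V^*_r+HD$. The operator that defines $G'$ in (6) does not increase the function $G+HD+L-L'$. Hence $G'\le G+HD+L-L'$, and
$$z'-z\ \ge\ (L-L')-\beta(HD+L-L')\ =\ kHD-\beta HD\ \ge\ 0.$$
This completes the proof. ∎

## 5 The Price of Monotonicity

These bounds depend more strongly on the horizon than the bound $\beta H\delta$ of [4], and Theorem 5 restricts the defect. Neither feature can be avoided, even if the family has only two abstractions. Let $\Pi_0$ be the abstraction with a single cluster.

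**Theorem 7** *Let $k=2$, $\beta\ge0.99$ and $0<\varepsilon\le1/H$. For each row below there are an MDP and an abstraction $\Pi$ with the given parameters, such that every scheme monotone over $\{\Pi_0,\Pi\}$, randomized or not, has at least the given loss at $\Pi$.*

| | Parameters of $\Pi$ | Loss |
|---|---|---|
| a) | $\lambda=0,\ \ \delta=\sigma=\varepsilon$ | $H^2\varepsilon/9$ |
| b) | $\lambda=0,\ \ \Delta\le2\varepsilon$ | $H^2\varepsilon/50$ |
| c) | $\lambda=100/H^2,\ \ \delta=0,\ \ \Delta\le\varepsilon H$ | $H/3$ |

Row a) matches Theorem 6. It also shows that no monotone scheme can retain the bound $\beta H\delta$. Row b) matches the bound $6kH^2\Delta$. Row c) shows that, when the defect is a constant factor larger than Theorem 5 permits, the loss need not vanish as $\Delta\to0$.

**Proof** The three cases share one construction. Unless we say otherwise, a state has reward 1 and forms its own cluster.

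*Ladders.* Label the two actions *go* and *quit*. A ladder has an absorbing state $u_0$ of reward $1-\varepsilon$, and rungs $j=1,\dots,n$ for a large $n$. Rung $j$ is a cluster $\{u_j,\bar u_j\}$. From either state, *go* leads to $u_{j-1}$. With probability $1/2$, *quit* leads to an absorbing state of reward $1-\gamma_j/H$. Otherwise it leads from $u_j$ to a state $e_j$, and from $\bar u_j$ to a state $\bar e_j$ in the same cluster as $e_j$. These two states are the entrances to a *probe*, described below.

The MDP contains a ladder for each labeling of the actions and each sequence $\gamma_1,\dots,\gamma_n$ of multiples of $\varepsilon$ in $[0,H]$.

Let $\pi$ and $\pi'$ be the policies for $\Pi_0$ and $\Pi$. Since $\pi$ is the same everywhere, we may choose the labeling so that it quits with probability $p\ge1/2$. Call $H-V_\pi(w)$ the *shortfall* of $w$. Let $\ell_j$, $t_j$ and $\bar t_j$ be the shortfalls of $u_j$, $e_j$ and $\bar e_j$, and put $s_j=t_j-\bar t_j$. Note that $\ell_0=\varepsilon H$.

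Whenever $\ell_{j-1}\ge\varepsilon H$ and the two policies agree on all rungs below $j$, each probe will satisfy
$$t_j\le\ell_{j-1},\qquad s_j\ge16\varepsilon,\qquad V_{\pi'}=V_\pi\text{ at }e_j\text{ and }\bar e_j. \tag{7}$$

We select a ladder one rung at a time. Suppose the policies agree below rung $j$, and $\varepsilon H\le\ell_{j-1}\le H/2$. Choose $\gamma_j$ in the interval
$$\big[\,2\ell_{j-1}-\bar t_j-s_j/2,\ \ 2\ell_{j-1}-\bar t_j\,\big).$$
By (7), this interval lies in $[0,H]$ and contains a multiple of $\varepsilon$. We then have
$$\frac{\gamma_j+\bar t_j}2<\ell_{j-1},\qquad\frac{\gamma_j+t_j}2\ge\ell_{j-1}+\frac{s_j}4.$$
So quitting is strictly better than going at $\bar u_j$, and strictly worse at $u_j$. All their successors have the same values under both policies. Any change in the probability of quitting would therefore harm one of the two states. Hence the policies agree on rung $j$, and
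$$\ell_j\ \ge\ \beta(\ell_{j-1}+s_j/8)\ \ge\ \varepsilon H. \tag{8}$$

Always going has shortfall $\beta^j\varepsilon H$ at $u_j$, so the loss of $\pi'$ is at least $\ell_j-\beta^j\varepsilon H$. If some $\ell_j$ exceeds $H/2$, this is at least $H/3$, which suffices for all three rows. Otherwise (8) holds on all $n$ rungs. If in addition $s_j\ge s$ for all $j$, our lower bound on the loss tends to $\beta Hs/8$ as $n$ grows, uniformly in $p$.

*Probe a).* Let $e_j$ and $\bar e_j$ be absorbing, with rewards $1-\varepsilon$ and 1. Then $s_j=t_j=\varepsilon H$, and (7) holds. The abstraction is Markov, and the reward is the sum of a term constant on clusters and a term of range $\varepsilon$. Finally, $\beta H^2\varepsilon/8>H^2\varepsilon/9$.

*Probe b).* Let $m=\lceil\log_2H\rceil$. The probe has positions $1,\dots,m$, outcomes $f_1,\dots,f_{m+1}$, and an unchanging vector $y\in\{0,1\}^{m+1}$ that the abstraction ignores. At position $i$, *quit* leads to $f_i$, which leads back to position 1. The action *go* advances one position. From position $m$ it leads to $f_{m+1}$, and then to an absorbing state. The reward at $f_i$ is $1-\varepsilon y_i$. Both entrances are at position 1, with $y$ all ones at $e_j$ and all zeros at $\bar e_j$.

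The abstraction is Markov. Within the probe, $V^+=H$, and always going shows that $V^-\ge H-2\varepsilon$. Rewards elsewhere are constant on clusters, so $\Delta\le2\varepsilon$.

Let $n_i$ be the expected discounted time that $\pi$ spends at $f_i$, starting from position 1, and define $n_i'$ likewise for $\pi'$. Monotonicity when $y$ is the $i$th unit vector gives $n'_i\le n_i$. Telescoping $\beta^T$ over the successive times $T$ at which position 1 is visited gives
$$1=\sum_{i\le m}(\beta^{-i}-\beta)\,n_i+\beta^{-m}n_{m+1}.$$
The same identity holds for $n'$. All coefficients are positive, so $n'=n$, and the values of the entrances are unchanged.

Let $O$ be the expected discounted time that $\pi$ spends at positions. The time at $f_1,\dots,f_m$ is $\beta pO\le O$. The time at $f_{m+1}$ and afterwards is at most $H2^{-m}O\le O$. These three quantities sum to $H$, so $O\ge H/3$. Thus $\beta\varepsilon H/6\le s_j=t_j\le\varepsilon H$, and (7) holds. Finally, $\beta^2H^2\varepsilon/48>H^2\varepsilon/50$.

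*Probe c).* Under either action, $e_j$ moves to $u_{j-1}$ with probability $1-\beta$ and otherwise stays put. The state $\bar e_j$ moves to $u_{j-1}$ with probability $1-\beta$, moves to an absorbing state with probability $\lambda=100/H^2$, and otherwise stays put. Solving for the shortfalls gives
$$t_j=\frac{\beta\,\ell_{j-1}}{1+\beta},\qquad\bar t_j=\frac{\beta\,\ell_{j-1}}{1+\beta+100\beta/H}.$$
Since $H\ge100$, we have $s_j\ge100\beta^2\ell_{j-1}/(6H)\ge16\,\ell_{j-1}/H$. The values of the entrances depend only on that of $u_{j-1}$, so (7) holds. By (8), each rung multiplies the shortfall by at least $\beta(1+2/H)>1$. For large $n$ it exceeds $H/2$.

It remains to bound $\Delta$. If $u_0$ had reward 1, all rung states and entrances would have optimal value $H$. Then $R$ and $Q^*$ would be constant on clusters, giving $Q^+=Q^-$. Lowering rewards by at most $\varepsilon$ lowers each bound by at most $\varepsilon H$. Hence $\Delta\le\varepsilon H$. ∎

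## 6 Concluding Remarks

The anytime behavior sought in [4] is attainable. An agent can choose any propositional abstraction that its time allows and compute a reactive policy from that abstraction alone. The policy is within a known distance of optimal, and at every state it is at least as good as the policy for any coarser choice. To ensure this in all domains with $\beta\ge1/k$, the agent must randomize. It must also accept a larger loss, and the abstraction must be close to Markov.

The added loss is substantial. The guarantee of Theorem 5 says something only when $\Delta$ is below about $1/(kH)$, and by Theorem 7 no monotone scheme can improve its dependence on the horizon. With long horizons and crude abstractions, a designer may reasonably prefer accuracy to monotonicity.

Several questions remain open. For two actions our bounds are tight in terms of $\Delta$ and $\sigma$. In terms of the span alone, we have only placed the best loss for Markov abstractions between orders $H^2\delta$ and $H^3\delta$. We have not determined the best dependence on the number of actions. Finally, our lower bounds concern stationary policies evaluated at every state. Policies with memory, or guarantees at a single start state, may allow monotonicity at a lower price.
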